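# Eliciting Risk Aversion on a Probability Grid: Sharp Resolution Limits for Binary-Choice Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk questionnaire displays probabilities from a finite grid, such as whole percents. We ask how accurately a client's cost function and spectral risk measure are determined by *all* binary choices whose probabilities are multiples of $1/n$. For the two-outcome questions of Cheng, Coache and Jaimungal, and every client whose spectrum lies below a known bound, the remaining error is asymptotic to an explicit constant over $\ln n$. If the options may use all three states, the error is $O(1/n)$, and this order is attained. For a generic client, the answers determine the cost and the distortion function at every grid point to within $n^{-5/2+\varepsilon}$. If the spectrum is also continuously differentiable, the error is asymptotic to an explicit constant over $n^2$. The generic statements hold along decimal grids and along a set of $n$ of density one.

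**Keywords:** robo-advising, preference elicitation, spectral risk measures, partial identification, conjoint measurement

## 1 Introduction

A robo-advisor needs a numerical model of each client's attitude to risk, and usually obtains one from a questionnaire. Cheng, Coache and Jaimungal [7] describe the client by a cost function on three states and a spectral risk measure (SRM). They prove that binary choices identify both components when the spectrum is bounded, and they give a convergence rate when it is Lipschitz.

That theory lets the learner display any real number as a probability. The algorithm in [7, Section 7.2] uses only whole percents, since clients have limited perception of finer differences. It typically stops because no such question separates the remaining candidates. This suggests a problem that, to our knowledge, has not been studied.

*Suppose that every probability must be a multiple of $1/n$, and that the client answers every question of this kind. How much remains unknown?*

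We call the remaining error the *resolution*. It limits every design on the grid, however long or adaptive. One might expect it to be of order $1/n$. We find that it can be far larger or far smaller.

- **Two-outcome questions:** For the format used in [7], Theorem 4.1 shows that the resolution is asymptotic to a constant over $\ln n$ for every client, and computes the constant. To halve the error one must square $n$.
- **A uniform bound:** When options may use all three states, Theorem 5.1 gives resolution $O(1/n)$. Risk-neutral clients with rational cost attain this order. The theorem also gives a bound for unbounded spectra, a case left open in [7].
- **Generic clients:** Add a generic polynomial to any bounded spectrum. Theorem 6.2 shows that the answers then fix the cost and all grid values of the distortion function to within $n^{-5/2+\varepsilon}$. For continuously differentiable spectra, Theorem 6.3 deduces that the resolution has exact order $n^{-2}$ and computes the constant. To leading order, the binary answers are as informative as being told the cost and the grid values exactly.

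Section 2 fixes the model and Section 3 defines the quantities we study. Sections 4–6 state the results. Section 7 discusses their limitations and Section 8 concludes. Related works and the longer proofs are in Appendices A and B.

## 2 Preliminaries

**Main goal.** We measure the set of risk aversions that no grid question can tell apart from the client's. The model is that of [7].

**Notations.** We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on the data fixed in the statement at hand. A dot denotes a derivative, and $\operatorname{Leb}$ is Lebesgue measure.

**Spectral risk measures.** Let $\mathcal P$ be the set of probability measures on $[0,1)$. For $\mu\in\mathcal P$, the spectrum, the SRM [3] and the distortion function are
$$\sigma_\mu(\alpha)=\int_{[0,\alpha]}\frac{\mu(dr)}{1-r},\qquad \rho_\mu(Y)=\int_0^1\sigma_\mu F_Y^{-1},\qquad h_\mu(p)=\int_{1-p}^1\sigma_\mu .$$
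The map $\mu\mapsto h_\mu$ is a bijection onto the continuous, concave, nondecreasing functions with $h(0)=0$ and $h(1)=1$. For $\lambda\in(1,\infty]$, let $\mathcal P_\lambda=\{\mu:\sigma_\mu(1)<\lambda\}$, where $\sigma_\mu(1)$ is the left limit. Concavity gives $p\le h_\mu(p)\le\sigma_\mu(1)p$.

**Risk aversion modeling.** The states $x_0,x_1,x_2$ have costs $0,c,1$, and a risk aversion is a pair $\theta=(c,\mu)\in(0,1)\times\mathcal P$. We encode a lottery $X$ by $p=\mathbb P(X\ne x_0)$ and $q=\mathbb P(X=x_2)$, so that $q\le p$. The SRM of its cost is
$$V_\theta(p,q)=c\,h(p)+(1-c)\,h(q),\qquad h=h_\mu .$$
A second risk aversion is written $\hat\theta=(\hat c,\hat\mu)$, with distortion function $\hat h$. We put $h_i=h(i/n)$ and $\hat h_i=\hat h(i/n)$.

**Questioning on a grid.** A question is a pair of lotteries, and the client picks one that minimizes $V_\theta$. Let $\mathcal G_n^{(3)}$ be the set of questions in which all probabilities are multiples of $1/n$. Let $\mathcal G^{(2)}_n\subset\mathcal G^{(3)}_n$ consist of those comparing $(p,0)$ with $(q,q)$. These are the questions $G_{p,q}$ of [7]: a moderate loss with probability $p$ against a large loss with probability $q$.

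## 3 Auxiliary quantities

### 3.1 Distances

We use the metric of [7] and its restriction to the grid,
$$d(\theta,\hat\theta)=|c-\hat c|+\|h-\hat h\|_\infty,\qquad d_n(\theta,\hat\theta)=|c-\hat c|+\max_i|h_i-\hat h_i| .$$

### 3.2 Compatibility and resolution

We call $\theta$ and $\hat\theta$ *compatible on* a set $\mathcal G$ of questions if
$$\big(V_\theta(A)-V_\theta(B)\big)\big(V_{\hat\theta}(A)-V_{\hat\theta}(B)\big)\ge0\qquad\text{for all }(A,B)\in\mathcal G .$$
In the language of [7], every question in $\mathcal G$ has zero distinguishing power. For $k=2,3$, the *resolution* is
$$R^{(k)}_n(\theta;\lambda)=\sup\big\{d(\theta,\hat\theta):\ \hat\theta\in(0,1)\times\mathcal P_\lambda\text{ is compatible with }\theta\text{ on }\mathcal G^{(k)}_n\big\}.$$
Compatible clients can give identical answers to any adaptive questionnaire drawn from $\mathcal G^{(k)}_n$. Any estimate then errs by at least half their distance for one of them. Conversely, once all questions have been asked, every candidate that fits the answers lies within $R_n^{(k)}$ of the truth.

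### 3.3 Near-ties and mixing

These notions are needed only in Section 6. An *$M$-box* is a product $I_1\times\dots\times I_4$ of closed intervals with endpoints in $\{0,1/M,\dots,1\}$ and $\max I_s<\min I_{s+1}$. A quadruple of integers $\mathbf i=(i_1,\dots,i_4)$ belongs to the box if $i_s/n\in I_s$ for each *slot* $s$. It represents the question that compares $(i_4/n,i_1/n)$ with $(i_3/n,i_2/n)$. Given a scale $Z\ge1$, the scaled difference of the two values is
$$L_{\mathbf i}=Z\sum_{s=1}^4a_sh_{i_s},\qquad (a_1,a_2,a_3,a_4)=(1-c,\ c-1,\ -c,\ c).$$

Fix a smooth $K\ge0$ with integral 1 that is positive exactly on $(0,1)$. For $\delta>0$ and $\omega=n^{-3/4}$, set
$$K^\pm(x)=\delta^{-1}K(\pm x/\delta),\qquad K^0(x)=\omega^{-1}K(x/\omega+\tfrac12).$$
Let $\pi^\pm$ and $\pi^0$ be the measures on a box that give $\mathbf i$ the masses $n^{-4}K^\pm(L_{\mathbf i})$ and $n^{-4}K^0(L_{\mathbf i})$. Thus $\pi^\pm$ records the questions decided by a margin below $\delta$, in each direction, and $\pi^0$ is a coarse counterpart. Write $\|f\|_2^2=n^{-1}\sum_{i=0}^nf(i)^2$.

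**Definition 3.1.** The pair $(\theta,Z)$ is *$(M,\zeta)$-mixing at width $\delta$* if, for every $M$-box, both signs, all slots $s\ne r$, all functions $f,g$ and all $i$,
$$\Big|\int f(i_s)g(i_r)\,d(\pi^\pm-\pi^0)\Big|\le n^{-\zeta}\|f\|_2\|g\|_2, \tag{M1}$$
$$\big|\pi^\pm\{i_s=i\}-\pi^0\{i_s=i\}\big|\le n^{-1-\zeta}. \tag{M2}$$

## 4 Resolution of two-outcome questions

Define
$$B(c)=\max\Big\{uc^j\Big(j+\frac{1-u}{1-c}\Big):\ u\in[c,1],\ j=0,1,2,\dots\Big\}.$$
For example, $B(1/2)=9/16$. The following theorem is proved in Section B.1.

**Theorem 4.1.** *Let $1<\lambda<\infty$. For every $\theta=(c,\mu)\in(0,1)\times\mathcal P_\lambda$,*
$$\lim_{n\to\infty}(\ln n)\,R_n^{(2)}(\theta;\lambda)=\big(c+B(c)\big)\,\ln\frac1c\,\ln\frac{\lambda}{\sigma_\mu(1)} .$$

*Remark 4.2.* The effect is large for whole percents. Take $n=100$, $c=1/2$ and $h(p)=p$. Let $\hat c=2^{-0.85}$, and let $\hat h(p)=p^{0.85}$ on $[0.01,1]$, continued linearly to the origin. The two clients agree on all of $\mathcal G^{(2)}_{100}$, and both spectra are below 2. Their distance exceeds $0.11$.

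*Remark 4.3.* If all candidate spectra share a Lipschitz constant, [7, Proposition 6.4] gives the better bound $O(n^{-1/2})$. This exponent cannot be improved. For the client of Remark 4.2, put $r=n^{-1/2}$, $b=\varepsilon r$ and
$$\hat c=2^{b-1},\qquad \hat h(p)=p\Big(\frac{1+r}{p+r}\Big)^b .$$
Then $\hat h$ is concave, its slope is $1+o(1)$, and its second derivative is $O(\varepsilon)$. Moreover,
$$\hat c\,\hat h(p)-\hat h(p/2)=\hat c\,\hat h(p)\Big[1-\Big(\frac{p+r}{p+2r}\Big)^b\Big]=O(\varepsilon/n).$$
On the grid, $q\ne p/2$ implies $|q-p/2|\ge1/(2n)$. For small $\varepsilon$ the two clients are therefore compatible on $\mathcal G_n^{(2)}$, although $\hat c-c$ is of order $n^{-1/2}$.

## 5 A uniform bound for three-outcome questions

The next result assumes no bound on either spectrum. Its proof is in Section B.2.

**Theorem 5.1.** *For each $c\in(0,1)$ there is $C(c)$ with the following property. If $\theta=(c,\mu)$ and $\hat\theta$ belong to $(0,1)\times\mathcal P$ and are compatible on $\mathcal G^{(3)}_n$, then*
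$$d(\theta,\hat\theta)\le C(c)\,h_\mu(1/n).$$
*In particular, $R^{(3)}_n(\theta;\lambda)\le C(c)\,\sigma_\mu(1)/n$ for every $\lambda$.*

*Remark 5.2.* The order $1/n$ is attained. If $h(p)=p$ and $c=a/b$ with integers $a,b$, then all differences of values on the grid are multiples of $1/(bn)$. Raising $c$ by $1/(bn)$ changes each difference by at most that amount, so it reverses no strict preference. Hence $R_n^{(3)}\ge1/(bn)$ for $n\ge2$.

## 6 Resolution for generic clients

Remark 5.2 depends on an arithmetic coincidence. We now show that a finite-dimensional perturbation removes such coincidences.

**Assumption 6.1.** *Fix $c\in(0,1)$ and $\mu_*\in\mathcal P_\infty$. For $\tau\in(0,\infty)^{15}$, the client $\theta_\tau$ has cost $c$ and spectrum*
$$\sigma_\tau(\alpha)=\frac1{Z_\tau}\Big(\sigma_{\mu_*}(\alpha)+\sum_{m=0}^{14}\tau_m\alpha^m\Big),\qquad Z_\tau=1+\sum_{m=0}^{14}\frac{\tau_m}{m+1}.$$

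The spectrum of $\mu_*$ may have jumps, and $\tau$ may be arbitrarily small. The assumption concerns only the true client. The competing $\hat\theta$ still ranges over the whole nonparametric class.

**Theorem 6.2.** *Suppose Assumption 6.1 holds. Let $T\subset(0,\infty)^{15}$ be compact and $\varepsilon\in(0,1/4)$. There are a constant $C$ and Borel sets $E_n\subset T$, with $\operatorname{Leb}(E_n)\le Cn^{-\varepsilon/5}$, such that the following holds for $\tau\in T\setminus E_n$. Every $\hat\theta\in(0,1)\times\mathcal P$ that is compatible with $\theta_\tau$ on $\mathcal G_n^{(3)}$ satisfies*
$$d_n(\theta_\tau,\hat\theta)\le Cn^{-5/2+\varepsilon}.$$

For a spectrum $\sigma\in C^1[0,1]$, put
$$\kappa(\sigma)=\max\big\{\dot\sigma(0),\ \tfrac38\|\dot\sigma\|_\infty,\ \dot\sigma(1)\big\}.$$

**Theorem 6.3.** *Suppose Assumption 6.1 holds and $\sigma_{\mu_*}\in C^1[0,1]$. For almost every $\tau$ there is a set of integers $n$, of natural density one and containing all large powers of 10, along which*
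$$n^2R^{(3)}_n(\theta_\tau;\lambda)\longrightarrow\kappa(\sigma_\tau)>0\qquad\text{for every }\lambda>\sigma_\tau(1).$$

Both theorems follow from the three auxiliary results stated after their proof.

*Proof of Theorems 6.2 and 6.3.* Choose $\Lambda$ such that $\Lambda^{-1}\le\sigma_\tau\le\Lambda$ and $Z_\tau\le\Lambda$ on $T$. Take $M$ from Proposition 6.5 with $\zeta=\varepsilon/4$. For $n\ge M$, let $E_n$ be the set given by Proposition 6.4. For $n<M$, let $E_n=T$. This proves Theorem 6.2.

Both $\sum_k\operatorname{Leb}(E_{10^k})$ and $\sum_n\operatorname{Leb}(E_n)/n$ are finite. So almost every $\tau\in T$ lies in finitely many $E_{10^k}$ and satisfies $\sum_n\mathbf 1_{E_n}(\tau)/n<\infty$. By Kronecker's lemma, $\{n:\tau\in E_n\}$ then has density zero. Outside this set, compatibility implies $d_n=o(n^{-2})$, and Lemma 6.6(a) gives the upper bound. Lemma 6.6(b) gives the lower bound, since $d_n=0$ implies compatibility. Finally, exhaust $(0,\infty)^{15}$ by compact sets. ∎

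**Proposition 6.4 (generic mixing).** *In the setting of Theorem 6.2, fix $M$. For all $\tau\in T$ outside a Borel set of measure $O(n^{-\varepsilon/5})$, the pair $(\theta_\tau,Z_\tau)$ is $(M,\varepsilon/4)$-mixing at width $\delta=n^{-5/2+\varepsilon}$.*

**Proposition 6.5 (mixing implies rigidity).** *Given $c\in(0,1)$, $\Lambda\ge1$ and $\zeta>0$, there is an integer $M$ with the following property. Let $n\ge M$, $1\le Z\le\Lambda$, and $\theta=(c,\mu)$ with $\Lambda^{-1}\le\sigma_\mu\le\Lambda$. If $(\theta,Z)$ is $(M,\zeta)$-mixing at width $\delta$, then $d_n(\theta,\hat\theta)\le M\delta$ for every $\hat\theta$ compatible with $\theta$ on $\mathcal G_n^{(3)}$.*

**Lemma 6.6 (concave interpolation).** *Let $\sigma=\sigma_\mu\in C^1[0,1]$, with $\sigma(0)>0$ and $\sigma(1)<\lambda$.*

*(a) Uniformly in $\hat\mu\in\mathcal P$, we have $\|\hat h-h\|_\infty\le(\kappa(\sigma)+o(1))n^{-2}+3\max_i|\hat h_i-h_i|$.*

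*(b) For each $n$, some $\hat\mu\in\mathcal P_\lambda$ has $\hat h_i=h_i$ for all $i$ and $\|\hat h-h\|_\infty\ge(\kappa(\sigma)-o(1))n^{-2}$.*

These results are proved in Sections B.3–B.5.

## 7 Discussion on potential future works

### 7.1 Accuracy on the grid

Theorem 6.3 is sharp for $d$, but we do not claim that the exponent $5/2$ is sharp for $d_n$. Each grid value enters about $n^3$ questions, which suggests, without proof, that the true exponent is 3. We also do not know whether the exceptional set of $n$ in Theorem 6.3 can be taken finite.

### 7.2 Small grids and imprecise clients

Proposition 6.5 is proved by compactness, so Section 6 gives no numerical guarantee at $n=100$. That section also uses correct answers to questions with very small margins. It would be useful to know how much of the gain survives when answers are noisy.

## 8 Concluding Remarks

On a probability grid, the format of the questions sets the attainable accuracy. Under a known bound on the spectrum, two-outcome questions leave an error of order $1/\ln n$ for every client. Using the third state within an option lowers it to order $1/n$ in the worst case, and to order $1/n^2$ for generic smooth clients.

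## Appendix A. Related works

The closest work is [7], from which we take the model, the metric and the idea of iterating the indifference curve. Its Theorem 5.1 and Remark 5.3 point to a roughly logarithmic upper bound for two-outcome questions, but give no lower bound on the error. Its Theorem 6.3 obtains accuracy $O(n^{-1/2})$ from a grid of mesh $1/n$ within the Lipschitz class.

It is well known that lotteries with one nonzero outcome identify utility and probability weighting only up to a common power [18]. The equation $h\circ g=ch$ behind this is Schröder's equation [14]. Theorem 4.1 determines how much of this freedom survives a bound on the spectrum when only a grid is observed.

Comparing increments against a fixed ruler is the standard-sequence method of conjoint measurement [13, 17]. It is applied to rank-dependent preferences in [1, 2, 19], and qualitative uniqueness is familiar from that theory. Theorem 5.1 combines the method with a stability argument in the spirit of [11]. Approximation by finite structures is studied in [15]. Convergence of preferences fitted to growing experiments, with rates for random designs, is proved in [5]. Recent adaptive schemes include [6, 20]. We know of no result in this literature that gives the sharp size of the identified set on a probability grid.

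The nearest quantitative analogue is ordinal embedding [4, 16]. For points on a line with mesh $\alpha$, Ellenberg and Jain [9] show that triplet comparisons give accuracy $O(\alpha\log(1/\alpha))$, and that the exponent is optimal in the worst case. Their experiments suggest much better accuracy for random points. Theorem 6.2 proves such a gain for a different comparison structure, using only fifteen random parameters.

Our notion of genericity follows [10]. Averaging Fourier transforms over a parameter is a standard device [12], as is bounding an operator norm by counting four-cycles [8].

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

Write $\ell=\ln(1/c)$, $\mathcal L=\ln n$, $\bar\sigma=\sigma_\mu(1)$ and $\hat c=ce^\beta$. For $u\in[c,1]$, let $v=(1-u)/(1-c)$. We use the convex combinations
$$u=v\cdot c+(1-v)\cdot1,\qquad 1=\frac{1-v}u\cdot u+\frac{cv}u\cdot\frac uc. \tag{B.1}$$

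**Lower bound.** Let $(u,j_*)$ attain $B(c)$. Fix $0<b<\ln(\lambda/\bar\sigma)$ and set $\beta=b\ell/\mathcal L$, so that $\hat c<1$ for large $n$. Let $\phi(0)=0$, and let $\phi$ interpolate linearly the values
$$\phi(uc^j)=Au\hat c^{\,j}\quad(j\in\mathbb Z),\qquad A=(1-v+ve^{-\beta})^{-1}.$$
Then $\phi$ is strictly increasing and $\phi(cx)=\hat c\phi(x)$. It is concave, since its slope is multiplied by $e^\beta$ at each node as we move left. By (B.1), $\phi(1)=1$.

Let $\hat h=\phi\circ h$ on $[1/n,1]$, continued linearly to the origin. This is a concave distortion function. For grid points $p,q$,
$$\hat h(q)-\hat c\,\hat h(p)=\phi(h(q))-\phi(c\,h(p)),$$
so $\hat\theta$ is compatible with $\theta$ on $\mathcal G_n^{(2)}$. As $\phi(x)/x$ is nonincreasing and $1/n\le h_1\le\bar\sigma/n$, the largest slope of $\hat h$ is
$$n\phi(h_1)\le\bar\sigma Ae^{\beta\lceil\mathcal L/\ell\rceil}\longrightarrow\bar\sigma e^b<\lambda .$$
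Evaluating at a point where $h=uc^{j_*}$ gives $d(\theta,\hat\theta)\ge\beta(c+B(c))-O(\beta^2)$. Now let $b\uparrow\ln(\lambda/\bar\sigma)$.

**Upper bound.** Let $\hat\theta\in(0,1)\times\mathcal P_\lambda$ be compatible with $\theta$ on $\mathcal G_n^{(2)}$. All error terms below are uniform in $\hat\theta$.

*Step 1: iteration.* The inverse $h^{-1}$ is well defined and convex on $[0,1)$. Put $\phi=\hat h\circ h^{-1}$ there. Given $p>0$, let $q=h^{-1}(ch(p))$. Round $p$ down to a grid point $p^-$, and let $q^+$ be the first grid point strictly above $q$. Then $h(q^+)>ch(p^-)$, so $\hat h(q^+)\ge\hat c\hat h(p^-)$. Together with the opposite rounding, this gives $|\hat h(q)-\hat c\hat h(p)|\le2\lambda/n$. By iteration,
$$|\phi(c^jh(p))-\hat c^{\,j}\hat h(p)|\le2\lambda j/n,\qquad j\ge1. \tag{B.2}$$

Let $m=\lfloor(\mathcal L-5\ln\mathcal L)/\ell\rfloor$, so that $c^m\ge\mathcal L^5/n$. Taking $p=1$ and $j=m$ gives $e^{\beta m}=\phi(c^m)/c^m+O(\mathcal L^{-4})$. Since $p\le\hat h(p)\le\lambda p$ and $h(p)/p\uparrow\bar\sigma$ as $p\downarrow0$, the ratio on the right lies in $[1/\bar\sigma,\ \lambda/\bar\sigma+o(1)]$. Hence
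$$|\beta|=O(1/\mathcal L),\qquad \beta\le\frac{\ell\ln(\lambda/\bar\sigma)+o(1)}{\mathcal L}. \tag{B.3}$$
In particular, $\hat c^{\,j}$ and $c^j$ are comparable for $j\le m$.

*Step 2: a nearly linear scale.* The right derivative of $h^{-1}$ increases by $o(1)$ in total on $(0,c^{m/2-1}]$. So for some integer $k\in[m/2,m-1]$, it increases by $o(1/\mathcal L)$ on $[c^{k+1},c^{k-1}]$. On that interval $h^{-1}$ is within $o(c^k/\mathcal L)$ of its chord. Since $\hat h$ is concave and $\lambda$-Lipschitz, the function
$$f(x)=\hat c^{-k}\phi(c^kx),\qquad x\in[c,1/c],$$
is within $o(1/\mathcal L)$ of a concave function.

Let $u=h(p)\in[c,1]$. By (B.2), up to $O(\mathcal L^{-4})$, the values of $f$ at $c,u,1,u/c$ are $\hat c,\ \hat h(p),\ 1,\ \hat h(p)/\hat c$. Applying approximate concavity to the two combinations (B.1) yields
$$cv\beta-o(1/\mathcal L)\le\hat h(p)-u\le uv\beta+o(1/\mathcal L). \tag{B.4}$$
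The choice $u=(1+c)/2$ shows that $\beta\ge-o(1/\mathcal L)$.

*Step 3: conclusion.* For any $p>0$, write $h(p)=uc^j$ with $u\in(c,1]$ and $j\ge0$. If $c^j<\mathcal L^{-2}$, then $h(p)$ and $\hat h(p)$ are both $O(\mathcal L^{-2})$. Otherwise $j=O(\ln\mathcal L)$, and (B.2) and (B.4) give
$$-o(1/\mathcal L)\le\hat h(p)-h(p)\le\beta\,uc^j(j+v)+o(1/\mathcal L).$$
Also $\hat c-c=c\beta+O(\beta^2)$. Thus $d(\theta,\hat\theta)\le\max(\beta,0)(c+B(c))+o(1/\mathcal L)$, and (B.3) finishes the proof. ∎

### B.2 Proof of Theorem 5.1

Put $\delta=h(1/n)$ and $\underline c=\min(c,1-c)$. Constants depend only on $c$. Since $d\le2$, we may assume that $\delta$ is small.

For $x\in[0,1]$, let $i(x)=\max\{i:h_i\le x\}$ and $\phi(x)=\hat h_{i(x)}$. Then $\phi$ is nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$. Concavity gives $x-\delta<h_{i(x)}\le x$. Therefore, for $y\le x$ and $y'\le x'$, compatibility implies
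$$\begin{aligned}&cx+(1-c)y+\delta\le cx'+(1-c)y'\\ &\qquad\Longrightarrow\quad\hat c\phi(x)+(1-\hat c)\phi(y)\le\hat c\phi(x')+(1-\hat c)\phi(y').\end{aligned} \tag{B.5}$$

Take two intervals $[y,y']$ and $[x,x']$ with $y'\le x$. Weight the increment of $\phi$ by $1-\hat c$ on the left interval and by $\hat c$ on the right one. Comparing $(x',y)$ with $(x,y')$ in (B.5) gives the following rule.

> (R) If the longer interval has length at least $2\delta/\underline c$, and the ratio of the lengths is at least $2/\underline c$, then the longer interval has the weakly larger weighted increment.

*Step 1: nondegeneracy.* Let $D_1,D_2,D_3$ be the increments of $\phi$ on the thirds of $[0,1]$. Put $r=(1-\hat c)/\hat c$ and $J=\lceil2/\underline c\rceil$. Cutting either of two thirds into $J$ equal parts and using (R), we get
$$rD_k/J\le D_l\le JrD_k,\qquad k<l .$$
The $D_k$ sum to 1, so all are positive. From $rD_1/J\le D_3\le J^2r^2D_1$ and $r^2D_1/J^2\le D_3\le JrD_1$, we obtain $J^{-3}\le r\le J^3$. Hence $D_2\gtrsim1$.

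*Step 2: an approximate functional equation.* An interval of length at most $2\delta$ lies in $[0,2/3]$ or in $[1/3,1]$. The remaining third contains $\gtrsim1/\delta$ nonoverlapping intervals of length $4\delta/\underline c$, and $\phi$ increases by $O(\delta)$ on one of them. By (R) and Step 1, it increases by $O(\delta)$ on the original interval.

Let $y\le x$ and $z=cx+(1-c)y$. By (B.5), $\hat c\phi(x)+(1-\hat c)\phi(y)$ lies between $\phi(\max(z-\delta,0))$ and $\phi(\min(z+\delta,1))$. With $\psi(x)=\phi(x)-x$ and $\gamma=\hat c-c$, it follows that
$$\big|c\psi(x)+(1-c)\psi(y)-\psi(z)+\gamma(\phi(x)-\phi(y))\big|\lesssim\delta. \tag{B.6}$$

*Step 3: stability.* Every $z\in[0,1]$ arises with $y=0$ or with $x=1$. Since $\psi(0)=\psi(1)=0$, (B.6) gives $\|\psi\|_\infty\le(1-\underline c)\|\psi\|_\infty+|\gamma|+O(\delta)$. So $\|\psi\|_\infty\lesssim|\gamma|+\delta$.

Fix a smooth $w\ge0$ that is supported in $[1/8,7/8]$ and equals 1 on $[1/4,3/4]$. For $0<t\le1/12$, put $x=y+t$ in (B.6) and integrate against $w(y)\,dy$. The coefficient of $\gamma$ is at least
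$$\int_{3/4}^{3/4+t}\phi-\int_{1/4}^{1/4+t}\phi\ge tD_2 .$$
The terms in $\psi$ contribute
$$\int\psi(y)\big[cw(y-t)+(1-c)w(y)-w(y-ct)\big]dy=O(t^2\|\psi\|_\infty).$$
Thus $t|\gamma|\lesssim\delta+t^2(|\gamma|+\delta)$. A small constant $t$ gives $|\gamma|+\|\psi\|_\infty\lesssim\delta$.

Finally, $\hat h_i\le\phi(h_i)$, and $\hat h_i\ge\phi(x)$ for all $x<h_i$. So $|\hat h_i-h_i|\le\|\psi\|_\infty$. Monotonicity extends this bound between grid points with an extra error of at most $\delta$. ∎

### B.3 Proof of Proposition 6.4

We may take $n$ large and fix the box, the sign and the slots $s\ne r$. For a bounded real function $k$, define
$$W_{ij}=n^{-3}\sum_{\mathbf i:\ i_s=i,\ i_r=j}k(L_{\mathbf i}),\qquad D_i=\sum_jW_{ij},\qquad\|k\|_*=\|W\|_{\rm op}+\max_i|D_i|.$$
For each $\tau$ this is a seminorm in $k$, and $\|k\|_*\lesssim\|k\|_\infty$. Both (M1) and (M2) hold when $\|K^\pm-K^0\|_*\le n^{-\zeta}$. By Markov's inequality, it suffices to prove
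$$\int_T\|K^\pm-K^0\|_*\,d\tau\lesssim n^{-\varepsilon/2}\ln n. \tag{B.7}$$

*Step 1: frequency decomposition.* Write $(K^\pm-K^0)(x)=\int b(t)e^{\mathrm itx}dt$. Both kernels have integral 1 and support in $[-\omega,\omega]$, and $K$ is smooth. Hence
$$|b(t)|\lesssim\min\{\omega|t|,\ 1,\ (\delta|t|)^{-8}\}.$$
For dyadic $S\in[1,n^3]$, let $k_S$ be the part of the integral over $S\le|t|<2S$, and let $b_S$ be the supremum of $|b|$ there. Each $k_S$ is real. The remaining frequencies contribute a function of supremum norm $O(n^{-3/4})$. There are $O(\ln n)$ values of $S$, so (B.7) follows once we show that $\int_T\|k_S\|_*\,d\tau\lesssim n^{-\varepsilon/2}$.

*Step 2: averaging over $\tau$.* Let $P_m(p)=\int_{1-p}^1\alpha^m\,d\alpha$. Since $Z=Z_\tau$,
$$L_{\mathbf i}=\sum_la_l\,h_{\mu_*}(i_l/n)+\langle\tau,v_{\mathbf i}\rangle,\qquad v_{\mathbf i}=\Big(\sum_la_lP_m(i_l/n)\Big)_{m=0}^{14}.$$
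We use this formula for all $\tau\in\mathbb R^{15}$. Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $T$ whose Fourier transform is supported in the unit ball. For $J\in\{2,4\}$ and quadruples $\mathbf i^1,\dots,\mathbf i^J$ in the box,
$$\Big|\int\prod_{j=1}^Jk_S(L_{\mathbf i^j})\,\chi\,d\tau\Big|\lesssim b_S^J\operatorname{Leb}\Big\{t\in\mathbb R^J:\ S\le|t_j|<2S,\ \Big|\sum_jt_jv_{\mathbf i^j}\Big|\le1\Big\}. \tag{B.8}$$

The $P_m$ and the constants span the polynomials of degree at most 15, and $\sum_la_l=0$. So on the set in (B.8), $\sum_{j,l}t_ja_lP(i_l^j/n)=O(1)$ for every such polynomial $P$ with bounded coefficients.

Fix a slot $l$ and $m\le3$. Take a smooth function equal to $p^m$ on $I_l$ and to zero on the other three intervals. Let $P$ interpolate it at the distinct points occurring in the $J$ quadruples, of which there are at most 16. Divided differences are bounded by derivatives, so Newton's formula bounds the coefficients of $P$. We conclude that the entries $y_j=i^j_l$ of *each slot separately* satisfy
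$$\Big|\sum_{j=1}^Jt_j(y_j/n)^m\Big|\le C,\qquad m=0,1,2,3. \tag{B.9}$$

*Step 3: the range $S\le n^{3/2}$.* Take $J=2$. Then (B.9) confines $t$ to a fixed set of measure $O(S)$ and forces $|y_1-y_2|\lesssim n/S$. This leaves $O(n(1+n/S))$ pairs in each slot. In $\sum W_{ij}^2$ two slots have $y_1=y_2$, and in $\sum D_i^2$ one slot does. Therefore
$$\begin{aligned}\int\|k_S\|_*^2\,\chi&\lesssim\int\Big(\sum_{i,j}W_{ij}^2+\sum_iD_i^2\Big)\chi\lesssim b_S^2\,Sn^{-2}(1+n/S)^3\\&\lesssim Sn^{-2}+n\omega^2\lesssim n^{-1/2}.\end{aligned}$$
By Cauchy–Schwarz, $\int_T\|k_S\|_*\lesssim n^{-1/4}$, which is enough.

*Step 4: counting for $n^{3/2}<S\le n^3$.* Take $J=4$ and
$$\mathcal T=\Big\{t:\ S\le|t_j|<2S,\ \Big|\sum_jt_j\Big|\le C\Big\}.$$
For $t\in\mathcal T$, let $N(t)$ count the solutions $y\in\{0,\dots,n\}^4$ of (B.9). Let $N_*(t)$ count those with at least three distinct entries. Put
$$u_j=t_1+t_j\quad(j=2,3,4),\qquad A(u)=n+\frac{n^2}{1+|u|}.$$
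If exactly three entries agree, then (B.9) gives $S\lesssim n$, which is false. If $y_1=y_j$ and the other two entries both equal $y'$, then $|u_j||y_1-y'|\lesssim n$. There are $O(A(u_j))$ such solutions. Hence
$$N\lesssim A(u_2)+A(u_3)+A(u_4)+N_*. \tag{B.10}$$

We bound $N_*$ in two ways. First, some entry $y_j$ occurs only once. Test (B.9) on the monic polynomial whose roots are the other distinct values of $y_l/n$. The product of the distances from $y_j$ to the other values is then $O(n^2/S)$ if there are two of them, and $O(n^3/S)$ if there are three. Counting positive integers with bounded product gives
$$N_*\lesssim n^4S^{-1}\ln^2n .$$

Second, fix $y$. Let $z<z+g<z+g+g'$ be its smallest entry, an intermediate entry and its largest entry. Given the frequency attached to the fourth entry, the conditions $m=0,1,2$ confine the other three frequencies to volume $O\big(n^3/(gg'(g+g'))\big)$, by the Vandermonde determinant. The fourth entry has at most $g+g'+1$ possible values. Summing over $y$,
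$$\int_{\mathcal T}N_*\lesssim n^4S\sum_{1\le g,g'\le n}\frac1{gg'}\lesssim n^4S\ln^2n .$$
Together, the two bounds give
$$\int_{\mathcal T}N_*^3\lesssim n^{12}S^{-1}\ln^6n. \tag{B.11}$$

*Step 5: fourth moments.* We have $\|W\|_{\rm op}^4\le\sum W_{ij}W_{ij'}W_{i'j'}W_{i'j}$. Here slot $s$ carries $(i,i,i',i')$, slot $r$ carries $(j,j',j',j)$, and two slots are free. In $\sum D_i^4$, slot $s$ carries $(i,i,i,i)$ and three slots are free. By (B.8) and (B.9),
$$\int\|k_S\|_*^4\,\chi\lesssim b_S^4\,n^{-12}\int_{\mathcal T}\big(A(u_2)A(u_4)N^2+nN^3\big)\,dt .$$
Use the linear coordinates $(u_2,u_3,u_4,\sum_jt_j)$. Over $|u|\le4S$, the integrals of $A$, $A^2$ and $A^3$ are $O(nS)$, $O(n^5)$ and $O(n^6)$. After inserting (B.10), each term without $N_*$ therefore has integral $O(n^7S^2)$. By Hölder's inequality and (B.11), the other terms satisfy
$$\int_{\mathcal T}A(u_2)A(u_4)N_*^2\lesssim(n^{12}S)^{1/3}\big(n^{12}S^{-1}\ln^6n\big)^{2/3},\qquad n\int_{\mathcal T}N_*^3\lesssim n^{13}S^{-1}\ln^6n .$$
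Since $S>n^{3/2}$ and $b_S^4S^2\lesssim\delta^{-2}$, we obtain
$$\int\|k_S\|_*^4\,\chi\lesssim\delta^{-2}n^{-5}+n^{-1/2}\ln^6n\lesssim n^{-2\varepsilon}.$$
Hölder's inequality gives $\int_T\|k_S\|_*\lesssim n^{-\varepsilon/2}$, as required. ∎

### B.4 Proof of Proposition 6.5

Suppose the claim fails for every $M$. We then have a sequence of examples with $M\to\infty$, $n\ge M$ and
$$\eta:=d_n(\theta,\hat\theta)>M\delta .$$
All limits are taken along this sequence, and implied constants depend only on $c$, $\Lambda$ and $\zeta$. By Theorem 5.1, $\eta=O(1/n)$. Put $e_i=\hat h_i-h_i$ and $\gamma=\hat c-c$. We show that, along a subsequence, $\gamma$ and $\max_i|e_i|$ are both $o(\eta)$. This contradicts the definition of $\eta$.

The gaps $h_{i+1}-h_i$ lie in $[1/(\Lambda n),\Lambda/n]$. Given three indices, only $O(n\omega)$ values of the fourth make $|L_{\mathbf i}|\le\omega$. Hence, in every box,
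$$\pi^0\{i_s=i,\ i_r=j\}\lesssim n^{-2},\qquad s\neq r. \tag{B.12}$$
By (M2), all three measures have mass $O(1)$.

*Step 1: from inequalities to an equation.* Passing from $\theta$ to $\hat\theta$ changes the difference of values in question $\mathbf i$ by
$$Q_{\mathbf i}=\sum_sa_se_{i_s}+\gamma\,(\hat h_{i_2}-\hat h_{i_1}+\hat h_{i_4}-\hat h_{i_3}).$$
Since $Z\ge1$, compatibility gives
$$\pm Q\ge-\delta\quad\text{on the support of }\pi^\pm. \tag{B.13}$$
Now $Q$ is a sum of four functions of one index, each bounded by $\eta$. By (M2) and (B.13),
$$\int Q\,d\pi^+\le\int Q\,d\pi^-+o(\eta)\le o(\eta).$$
On the support of $\pi^+$ we have $|Q|\le Q+2\delta$. So $\int|Q|\,d\pi^+=o(\eta)$, and hence $\int Q^2d\pi^+=o(\eta^2)$. Each term in the expansion of $Q^2$ involves at most two indices. By (M1) and (M2),
$$\int Q^2\,d\pi^0=o(\eta^2),\quad\text{uniformly over }M\text{-boxes}. \tag{B.14}$$

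*Step 2: the normalized error is affine on average.* Let $\psi_n=e_i/\eta$ on $[h_i,h_{i+1})$ and $\psi_n=0$ outside $[0,1)$. Pass to a subsequence on which $\gamma/\eta\to\gamma_*$. Consider
$$\mathcal D=\{(x,y,t):\ t>0,\ y>0,\ y+ct<x,\ x+(1-c)t<1\}$$
and the points
$$z=\big(y,\ y+ct,\ x,\ x+(1-c)t+u\big),\qquad0\le u\le\omega/(8\Lambda).$$
They satisfy $\sum_sa_sz_s=cu$.

Restrict $(x,y,t)$ to a compact subset of $\mathcal D$, and define $\mathbf i$ by $z_s\in[h_{i_s},h_{i_s+1})$. For large $n$ we have $|L_{\mathbf i}|\le\omega/4$, so $K^0(L_{\mathbf i})\gtrsim1/\omega$. These quadruples lie in a number of $M$-boxes that stays bounded as $M\to\infty$. Each quadruple comes from a set of $(x,y,t,u)$ of volume $O(n^{-4})$. By (B.14) and Cauchy–Schwarz, the average of $|Q_{\mathbf i}|/\eta$ over $(x,y,t,u)$ tends to zero.

Since $|\psi_n|\le1$, we may exhaust $\mathcal D$ by compact sets. Using $\hat h_i=h_i+o(1)$ and Fubini's theorem, we find $u_n\to0$ with
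$$\int_{\mathcal D}\Big|c\big[\psi_n(x+(1-c)t+u_n)-\psi_n(x)\big]-(1-c)\big[\psi_n(y+ct)-\psi_n(y)\big]+\gamma_*t\Big|\longrightarrow0. \tag{B.15}$$

For $b\in(0,1/3)$, average the expression inside the absolute value over $t\in(0,b)$ and $x\in(1-2b,1-b)$. This gives bounded constants $C_n$ such that
$$\psi_n(y)-\frac1b\int_0^b\psi_n(y+ct)\,dt-C_n\longrightarrow0\quad\text{in }L^1(0,1-3b).$$
The moving averages are uniformly bounded and uniformly Lipschitz. Since $b$ is arbitrary, a subsequence of $\psi_n$ converges in $L^1(0,1)$ to some $\psi$.

By (B.15), almost everywhere on $\mathcal D$,
$$c\big[\psi(x+(1-c)t)-\psi(x)\big]-(1-c)\big[\psi(y+ct)-\psi(y)\big]+\gamma_*t=0 .$$
This equation is invariant under a common translation of $x$ and $y$. So every mollification $\tilde\psi$ of $\psi$ satisfies it away from the endpoints. Dividing by $t$ and letting $t\downarrow0$ gives
$$c(1-c)\big(\dot{\tilde\psi}(x)-\dot{\tilde\psi}(y)\big)=-\gamma_*,\qquad y<x .$$
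Letting $y\uparrow x$ shows that $\gamma_*=0$. It then follows that $\psi$ agrees almost everywhere with an affine function, which we also call $\psi$.

*Step 3: every index occurs in many near-ties.* We claim that there is a family of $O(1)$ pairs ($M$-box, slot $s$) such that each $i\in\{0,\dots,n\}$ satisfies, for one of these pairs and both signs,
$$\pi^\pm\{i_s=i\}\gtrsim1/n. \tag{B.16}$$

For $z_*\in[0,1]$, choose $0\le z_1<z_2<z_3<z_4\le1$ with $\sum_la_lz_l=0$ and $z_s=z_*$. Take $s=1$ if $z_*<1$, and $s=4$ otherwise. Let $b$ be one tenth of the smallest gap between the $z_l$. For large $M$, some $M$-box contains $\prod_lh^{-1}([z_l-b,z_l+b])$.

Suppose that $|h_{i_l}-z_l|<cb/4$ for $l=1,2,4$. The value in slot 3 that would make $L$ vanish is then within $b/2$ of $z_3$. So $\gtrsim n\omega$ indices $i_3$ in the box give $|L_{\mathbf i}|\le\omega/4$. Consequently, whenever $|h_i-z_*|<cb/4$,
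$$\pi^0\{i_s=i\}\gtrsim n^{-4}\cdot (bn)^2\cdot n\omega\cdot\omega^{-1}=b^2/n .$$
Finitely many such neighborhoods, chosen in terms of $c$ alone, cover $[0,1]$. Now (M2) gives (B.16).

*Step 4: removing the exceptional indices.* Put $\tilde e_i=e_i/\eta-\psi(h_i)$. By Step 2, $n^{-1}\sum_i|\tilde e_i|\to0$. Since $\psi$ is affine and $\sum_sa_s=0$, the sum $\sum_sa_s\psi(h_{i_s})$ is $O(\delta)$ on the supports of $\pi^\pm$. Using (B.13) and $\gamma=o(\eta)$, we can therefore choose $\beta\to0$ such that
$$\#\{i:|\tilde e_i|>\beta\}\le\beta n,\qquad\pm\sum_sa_s\tilde e_{i_s}\ge-\beta\quad\text{on the support of }\pi^\pm. \tag{B.17}$$
Let $\Gamma=3/\min(c,1-c)$, $X_k=\{i:|\tilde e_i|>\Gamma^k\beta\}$ and $\xi_k=|X_k|/n$.

Assign to each $i\in X_{k+1}$ a box and a slot $s$ from Step 3, and the sign for which $\pm a_s\tilde e_i<0$. Every quadruple in the support of $\pi^\pm$ with $i_s=i$ must have another entry in $X_k$. Otherwise (B.17) would give $|a_s\tilde e_i|\le\beta+2\Gamma^k\beta$, and hence $i\notin X_{k+1}$.

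The assignment splits $X_{k+1}$ into $O(1)$ classes $Y$. For each class, with $\xi=|Y|/n$, we obtain from (B.16), (B.12) and (M1)
$$\xi\lesssim\pi^\pm\{i_s\in Y\}\le\sum_{r\ne s}\pi^\pm\{i_s\in Y,\ i_r\in X_k\}\lesssim\xi\,\xi_k+n^{-\zeta}\sqrt{\xi\,\xi_k}.$$
Since $\xi_k\le\beta\to0$, the first term on the right can be absorbed. Summing over the classes gives $\xi_{k+1}\lesssim n^{-2\zeta}\xi_k$. So $\xi_{k+1}\le n^{-\zeta}\xi_k$ for large $n$.

For $k=\lceil1/\zeta\rceil$ we get $\xi_k<1/n$, and $X_k$ is empty. Thus $\max_i|\tilde e_i|\le\Gamma^k\beta\to0$. Because $e_0=e_n=0$, the affine function $\psi$ vanishes at 0 and 1, and so it is zero. Hence $\max_i|e_i|=o(\eta)$. Together with $\gamma=o(\eta)$, this is the required contradiction. ∎

### B.5 Proof of Lemma 6.6

For $0\le i<n$, let $\ell_i$ be the affine function that agrees with $h$ at $i/n$ and $(i+1)/n$. Put $\kappa_i=\dot\sigma(1-i/n)$ and $p=(i+t)/n$ with $t\in[0,1]$. Whenever the lines are defined, Taylor's formula gives, with uniform errors $o(n^{-2})$,
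$$\begin{aligned}h(p)-\ell_i(p)&=\tfrac12t(1-t)\,\kappa_in^{-2},\\ \ell_{i-1}(p)-h(p)&=\tfrac12t(1+t)\,\kappa_in^{-2},\\ \ell_{i+1}(p)-h(p)&=\tfrac12(1-t)(2-t)\,\kappa_in^{-2}.\end{aligned} \tag{B.18}$$

(a) On each cell, the concave function $\hat h$ lies above its own chord and below the extensions of its neighboring chords. There, these lines differ from the corresponding $\ell_j$ by at most $3\max_i|\hat h_i-h_i|$. The first coefficient in (B.18) is at most $1/8$. On an interior cell, the smaller of the other two is at most $3/8$. On each end cell only one of them is available, and it is at most 1. This proves (a).

(b) Choose $\lambda_1\in(\sigma(1),\lambda)$, and put $\ell_{-1}(p)=\lambda_1p$ and $\ell_n(p)=1$. For $0\le i<n$, let
$$\hat h=\min\{\ell_j:\ -1\le j\le n,\ j\ne i\}.$$
This is a concave distortion function with slope at most $\lambda_1$. It agrees with $h$ on the grid and equals $\min(\ell_{i-1},\ell_{i+1})$ on cell $i$.

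For an interior cell, taking $t=1/2$ gives $\hat h-h=(\frac38\kappa_i+o(1))n^{-2}$. For $i=0$, take $p=n^{-3/2}$. Then $\ell_{-1}(p)-h(p)\gtrsim n^{-3/2}$, so the minimum is $\ell_1(p)$, and $\hat h(p)-h(p)=(\dot\sigma(1)+o(1))n^{-2}$. For $i=n-1$, take $p=1-n^{-3/2}$. Since $\sigma(0)>0$, the same argument gives $(\dot\sigma(0)+o(1))n^{-2}$. Choosing the best cell proves (b). ∎
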